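# Inference of Reversible Tree Languages in Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the smallest k-reversible tree language containing a sample with n nodes can be computed in deterministic time O(n) over any fixed ranked alphabet, with a constant that does not depend on k. This replaces the O(n³) bound of López, Sempere and García by an optimal one. When neither the number of symbols nor their ranks are bounded, the hypotheses for all values of k can be computed together in time O(n log n). A faster algorithm for that case would improve the classical bound for congruence closure.**

***Index Terms*—Congruence closure, grammatical inference, linear-time algorithms, reversible tree languages.**

## I. Introduction

Grammatical inference seeks a finite description of a language from examples. If only positive examples are available, the regular languages cannot be identified in the limit [1], and a learner has to work within a smaller family. For such a family, a basic question is how much time is needed to turn a sample into a hypothesis.

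The k-reversible string languages of Angluin [2] are among the best studied of these families. She computes the smallest k-reversible language containing a sample of size $n$ in time $O(n\alpha(n))$ for $k=0$, where $\alpha$ is the inverse Ackermann function, and in time $O(kn^3)$ for $k\ge1$. Koshiba, Mäkinen and Takada [3] obtain a faster method from an almost linear learner for a class of even linear languages. Mäkinen [4] gives a linear-time method for zero-reversible string languages.

Sakakibara [5] carried zero-reversibility over to trees in order to learn context-free grammars from structural examples. Besombes and Marion [6] give a quadratic algorithm for the related reversible dependency languages. López, Sempere and García [7] define the k-reversible tree languages and infer them in time $O(n^3)$. Fernau's scheme for function distinguishable tree languages [8] also applies to this class but, as observed in [7], its time bound is exponential in $k$. We know of no bound below $O(n^3)$ that holds uniformly in $k$, and of no linear bound for trees even when $k=0$.

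Merging the states of a tree automaton involves *congruence closure*, for which the classical bound is the $O(n\log n)$ of Downey, Sethi and Tarjan [9]. Their method renames the smaller of two merged classes, as in Hopcroft's algorithm [10]. A linear bound has to avoid the logarithm in the usual analysis of this rule, the overhead of a union-find structure, and any dependence on $k$.

In this paper we prove the following.

1. If the sample has $n$ nodes and uses $s$ ranked symbols of rank at most $r$, the smallest k-reversible tree language containing it can be computed in time $O(r^2n\log(rs))$, for any $k$ given with the input (Theorem 4.7). Over a fixed alphabet this is $O(n)$, the time needed to read the sample. A linear bound for Angluin's string problem, for every $k$, is a special case.
2. For arbitrary alphabets and ranks, a representation of the hypotheses for all $k$ can be computed in total time $O(n\log n)$. So can the least $k$ consistent with a negative sample (Theorem 5.3).
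3. Congruence closure reduces in linear time to the inference problem with $k=0$, rank four and an unrestricted alphabet (Theorem 5.4).

The merging rules are those of [2], [5], [7]. We apply them in batches, which resembles the deferred rebuilding of e-graphs [11] and here makes union-find unnecessary. The main new step is the analysis. Transitions that meet at one state must differ elsewhere, and Kraft's inequality turns this into a bound on the total amount of renaming.

Section II fixes the notation and the model of computation. Section III characterizes the automaton to be computed. Section IV presents the linear algorithm, an example of a run, and the proof of its complexity. Section V treats unrestricted alphabets, and Section VI concludes.

## II. Notation and Definitions

We follow the conventions of [7]. In a ranked alphabet $V$, the set of symbols of rank $m$ is $V_m$. A symbol may have several ranks, and a *ranked symbol* is a pair $(\sigma,m)$ with $\sigma\in V_m$. A tree is either a *leaf* $a\in V_0$ or an expression $\sigma(t_1,\dots,t_m)$, where $m\ge1$, $\sigma\in V_m$ and the $t_j$ are trees. The number of nodes of $t$ is $|t|$, and the *level* of a node is its distance from the root. The set of subtrees of the trees of $T$ is $\mathrm{Sub}(T)$. A *context* $c$ is a tree with one distinguished leaf, its link point, and $c\#t$ is the result of substituting $t$ for it.

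A *tree automaton* $A=(Q,V,\delta,F)$ has a finite set of states $Q$, final states $F\subseteq Q$, and partial transition functions $V_m\times(Q\cup V_0)^m\to Q$ for $m\ge1$. They extend to trees by $\delta(a)=a$ and
$$\delta(\sigma(t_1,\dots,t_m))=\delta(\sigma,\delta(t_1),\dots,\delta(t_m)).$$
We write $L(q)=\{t:\delta(t)=q\}$ and $L(A)=\bigcup_{q\in F}L(q)$. A leaf is never accepted.

The *k-root* $\mathrm{root}_k(t)$ is the labeled ordered tree formed by the nodes of $t$ of level at most $k$. Two states $p,q$ *share a k-root* if some tree of $L(p)$ and some tree of $L(q)$ have the same k-root. The automaton is *k-reversible* if, whenever two distinct states $p,q$ share a k-root,

- they are not both final, and
- there are no defined transitions with
$$\delta(\sigma,x_1,\dots,x_{i-1},p,x_{i+1},\dots,x_m)=\delta(\sigma,x_1,\dots,x_{i-1},q,x_{i+1},\dots,x_m).$$

A language is k-reversible if some k-reversible automaton accepts it.

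Write $t\equiv_k t'$ if $\mathrm{root}_k(t)=\mathrm{root}_k(t')$ and either both trees or neither are leaves. The last condition matters only for $k=0$. The relation $\equiv_k$ is a congruence of finite index in which every leaf is alone in its class, and $\equiv_{k+1}$ refines $\equiv_k$. For $k\ge1$, we have $t\equiv_{k+1}t'$ if and only if the roots carry the same ranked symbol and corresponding children are $\equiv_k$-equivalent.

A *sample* $S$ is a finite nonempty set of trees that are not leaves. Throughout,
$$n=\sum_{t\in S}|t|,\qquad D=\mathrm{Sub}(S).$$
The number of ranked symbols occurring in $S$ is $s\ge2$, and their largest rank is $r$. Logarithms are binary, and $\log^+x=\max(0,\log x)$.

We use a random access machine with words of $O(\log n)$ bits. Symbols are coded by integers bounded linearly in the size of the input. Two standard tools are needed.

*Dictionaries.* A tuple of $j$ integers of magnitude $O(n)$ can be inserted, deleted or looked up in deterministic time $O(j)$. For a fixed $\varepsilon>0$, use a trie on the digits in base $\lceil n^\varepsilon\rceil$ whose tables are initialized lazily [12, Exercise 2.12]. The memory reserved, most of which is never touched, may exceed the running time by a factor $O(n^\varepsilon)$. With hashing instead, our time bounds hold in expectation and this factor disappears.

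*Suffix sorting.* For a string of length $O(n)$ over integers of magnitude $O(n)$, one can compute in time $O(n)$ the lexicographic ranks of all suffixes, together with a structure that returns the length of the longest common prefix of two suffixes in constant time [13], [14].

## III. The Smallest k-Reversible Tree Language

This section describes the output of the learner independently of any order of merging. The arguments follow [2], [5], [7], [8] and are included for completeness.

**Lemma 3.1** ([7, Lemma 3.2]): Let $A$ be k-reversible. If $u\equiv_kv$ and $c\#u,\ c\#v\in L(A)$, then $\delta(u)=\delta(v)$.

*Proof:* If $u$ and $v$ are leaves, they are equal. Otherwise $\delta(u)$ and $\delta(v)$ are states that share a k-root, and we use induction on the level of the link point. At level zero both states are final, so they coincide. At a positive level, write $c=c'\#c''$, where the link point of $c''$ has level one. Since $c''\#u\equiv_kc''\#v$, induction gives $\delta(c''\#u)=\delta(c''\#v)$. The second reversibility condition now gives $\delta(u)=\delta(v)$. □

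Call an equivalence $\sim$ on $D$ *k-closed* if it obeys the following rules, where $u=\sigma(u_1,\dots,u_m)$ and $v=\sigma(v_1,\dots,v_m)$ belong to $D$.

- **(F)** If $t,t'\in S$ and $t\equiv_kt'$, then $t\sim t'$.
- **(C)** If $u_j\sim v_j$ for all $j$, then $u\sim v$.
- **(R)** If $u\sim v$, $u_i\equiv_kv_i$, and $u_j\sim v_j$ for all $j\ne i$, then $u_i\sim v_i$.

The restriction of $\equiv_k$ to $D$ is k-closed, and so is any intersection of k-closed equivalences. Hence there is a least k-closed equivalence $\sim_k$, and it refines $\equiv_k$.

Let $A_k(S)$ be the following automaton. Its states are the $\sim_k$-classes $[u]$ of the non-leaves of $D$, and its final states are the classes that meet $S$. We identify $[a]$ with $a$ for a leaf $a$. The transitions are
$$\delta(\sigma,[u_1],\dots,[u_m])=[\sigma(u_1,\dots,u_m)]\qquad\text{for }\sigma(u_1,\dots,u_m)\in D.$$
They are well defined by (C).

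**Theorem 3.2:** The automaton $A_k(S)$ is k-reversible and accepts the smallest k-reversible language containing $S$.

*Proof:* We have $\delta(u)=[u]$ for $u\in D$, so $S$ is accepted. Since $\equiv_k$ is a congruence, induction on $t$ shows that
$$\delta(t)=[u]\quad\text{implies}\quad t\equiv_ku. \tag{1}$$
Thus states that share a k-root have $\equiv_k$-equivalent members. The two reversibility conditions then follow from (F) and (R).

Let $B$ be a k-reversible automaton with $S\subseteq L(B)$. The relation "$\delta_B(u)=\delta_B(v)$ and $u\equiv_kv$" is k-closed on $D$, so it contains $\sim_k$. Hence the map $[u]\mapsto\delta_B(u)$ is well defined. It preserves transitions and final states, so $L(A_k(S))\subseteq L(B)$. □

**Theorem 3.3:** On any positive presentation of a nonempty k-reversible language $T$, the automata $A_k(S)$ are eventually constant up to the names of their states, and accept $T$.

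*Proof:* Let $B$ be a k-reversible automaton for $T$. Partition $\mathrm{Sub}(T)$ into finitely many classes according to $\delta_B$ and $\equiv_k$. For the class of $u$, choose a representative $\bar u$ and a context $c_u$ with $c_u\#\bar u\in T$. Consider the finite subset of $T$ consisting of

- the trees $\bar u$ for $u\in T$, and
- the trees $c_u\#\bar u$ and $c_u\#\sigma(\bar u_1,\dots,\bar u_m)$ for $u=\sigma(u_1,\dots,u_m)\in\mathrm{Sub}(T)$.

Once $S$ contains this set, Lemma 3.1 gives $\delta(\sigma(\bar u_1,\dots,\bar u_m))=\delta(\bar u)$ in $A_k(S)$. By induction, $\delta(u)=\delta(\bar u)$ for all $u\in\mathrm{Sub}(T)$. Therefore $T\subseteq L(A_k(S))$, and Theorem 3.2 gives equality.

Every state of $A_k(S)$ is used in accepting some tree, so $\delta$ is then defined exactly on $\mathrm{Sub}(T)$ and on leaves. By (1) and Lemma 3.1, two trees $u,v\in\mathrm{Sub}(T)$ have the same value if and only if $u\equiv_kv$ and $c\#u,\ c\#v\in T$ for some $c$. This determines the automaton from $T$ and $k$. □

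## IV. Inference of k-Reversible Tree Languages in Linear Time

The algorithm first replaces k-roots by integers. The following lemma is proved in the Appendix.

**Lemma 4.1:** In time $O(n)$, independently of $k$ and of the alphabet, the nodes of $S$ can be given numbers in $\{1,\dots,n\}$ so that two nodes have the same number if and only if their subtrees are $\equiv_k$-equivalent.

Applied with $k=n$, the lemma identifies equal subtrees and thus constructs $D$. Applied with the given $k$, it yields numbers $\tau(u)$, for $u\in D$, that name the $\equiv_k$-classes.

We call each non-leaf $u=\sigma(u_1,\dots,u_m)$ of $D$ a *row*, and put $u_0=u$. The pairs $(u,i)$ with $0\le i\le m$ are its *slots*. There are at most $M=2n$ slots.

The algorithm maintains a partition of $D$ whose classes are named by integers. In this section $[t]$ is the name of the current class of $t$. A row is *alive* until it is discarded. A slot $(u,i)$ of a live row stores $[u_i]$ and belongs to a doubly linked list attached to that class. The length of this list, kept in a counter, is the *degree* of the class. A live row has $m+1$ *keys*
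$$K_i(u)=\bigl(\sigma,\ m,\ i,\ \tau(u_i),\ ([u_j])_{0\le j\le m,\ j\ne i}\bigr),\qquad 0\le i\le m.$$
Equal keys with $i=0$ call for rule (C), and equal keys with $i\ge1$ call for rule (R).

The algorithm is shown in Fig. 1. An iteration of its main loop is a *round*.

```
Input:  A sample S and an integer k ≥ 0.
Output: The automaton A_k(S).
Method:
  compute D and τ
  make every class a singleton and every row alive
  insert all keys in a dictionary, each pointing to its row
  P = {([t],[t']) : t ∈ S, t' the first tree of S with τ(t') = τ(t)}
  while P ≠ ∅
     W = ∅
     /* Merging */
     for each connected component of the graph with edge list P
        choose a class Y of maximum degree in the component
        for every other class X of the component
           record that X is absorbed by Y
           for each slot (u,i) in the list of X
              if u ∉ W then delete the keys of u; add u to W fi
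              move the slot to the list of Y and store Y in it
           end for
        end for
     end for
     P = ∅
     /* Reinsertion */
     for each u ∈ W
        if some K_i(u) is in the dictionary, pointing to a row v, then
           for one such i, add ([u_i],[v_i]) to P
           discard u and remove its slots from their lists
        else insert all the keys of u fi
     end for
  end while
  return the automaton defined by the final partition
EndMethod.
```

Fig. 1. Inference by rounds of merging and reinsertion.

No class changes its name during reinsertion. Hence, at the start of every round, $P$ contains only current names, and no search for representatives is ever needed. At the start of every round, and on termination, the live rows have pairwise distinct keys, all of them in the dictionary. This holds initially because the rows are distinct trees and the classes are singletons, and reinsertion restores it.

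**Example 4.2:** Let $t_0=\sigma(a,b)$ and $t_{j+1}=\sigma(a,t_j,b)$. Take $S=\{t_2,t_3\}$ and $k=1$. The trees $t_1,t_2,t_3$ have the same 1-root, which differs from that of $t_0$.

In the first round $[t_3]$ is absorbed by $[t_2]$. Now $K_2(t_3)=K_2(t_2)$, so the row $t_3$ is discarded and $([t_2],[t_1])$ enters $P$. The second round merges these two classes. The keys $K_2(t_2)$ and $K_2(t_1)$ remain different because $\tau(t_1)\ne\tau(t_0)$, and the algorithm stops with
$$\delta(\sigma,a,b)=q_0,\qquad\delta(\sigma,a,q_0,b)=q_1,\qquad\delta(\sigma,a,q_1,b)=q_1,\qquad F=\{q_1\}.$$
The inferred language is $\{t_j:j\ge1\}$. □

**Lemma 4.3:** The algorithm terminates. Its partition always refines $\sim_k$, and the final partition is $\sim_k$.

*Proof:* Each pair added to $P$ after initialization discards a row, so the algorithm terminates. The initial pairs are required by (F). If the current partition refines $\sim_k$, an equality $K_i(u)=K_i(v)$ implies $u_i\sim_kv_i$, by (C) for $i=0$ and by (R) otherwise. Thus the partition always refines $\sim_k$, and hence $\equiv_k$.

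It remains to show that the final equivalence $\approx$ is k-closed. It satisfies (F) after the first round. If $u$ is discarded because of $v$, the two rows have the same ranked symbol, and $u_j\approx v_j$ for all $j\ge0$, since the remaining pair is merged in the next round. The row $v$ is alive when $u$ is discarded. Following these replacements, we find for every row $u$ a row $u^*$, alive at the end, with the same ranked symbol and with $u_j\approx u^*_j$ for all $j\ge0$.

Suppose that $u,v$ satisfy the premises of (R) at position $i$, or those of (C), in which case we put $i=0$. In both cases $\tau(u_i)=\tau(v_i)$. For (C) this holds because $\equiv_k$ is a congruence. Hence the final keys $K_i(u^*)$ and $K_i(v^*)$ are equal. Therefore $u^*=v^*$, and $u_i\approx v_i$. □

We now count the moves of slots. The following notions are used only in the analysis.

For each row $u$, fix a *heavy position* $h(u)\ge1$ holding a child of maximum size. The other positions $j\ge1$, and their slots and children, are *light*. Let $\ell(u)$ be the total size of the light children. Let $z(u)$ be the string of the ranked symbols at level $k$ of $u$, from left to right, followed by those at level $k+1$. Distinct rows occur at distinct nodes of $S$, and a node has at most one ancestor at each distance. Therefore
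$$\sum_u|z(u)|\le2n. \tag{2}$$

Give each slot the *weight*
$$w(u,i)=\begin{cases}\dfrac1M+\dfrac1r\,s^{-1-\ell(u)-|z(u)|},& i\in\{0,h(u)\},\\[2mm] \dfrac1M,&\text{otherwise.}\end{cases}$$

Kraft's inequality states that $\sum_x s^{-|x|}\le1$ for any set of strings over $s$ letters in which no string is a proper prefix of another. Listing the ranked symbols of a tree in preorder is such a code. Summing over all trees built from the ranked symbols of $S$, we get
$$\sum_t s^{-|t|}\le1. \tag{3}$$

**Lemma 4.4:** At the start of every round, the slots in the list of any class have total weight at most 3.

*Proof:* Fix a class $X$. The terms $1/M$ contribute at most 1. We show that the remaining terms contribute at most 1 for the heavy slots, and at most 1 for the slots at position zero.

The *profile* of a row consists of its ranked symbol, its heavy position, and the sequence of its light children as trees. It determines $\ell$. There are at most $rs$ choices of ranked symbol and heavy position, so (3) gives
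$$\sum_{\text{profiles}}\frac1r\,s^{-1-\ell}\le1. \tag{4}$$

Suppose that two live rows $u,v$ have the same profile and have their heavy slots in $X$. Their corresponding children lie in the same classes. Hence $\tau(u)=\tau(v)$ and $K_0(u)=K_0(v)$, so $u=v$. Thus each profile occurs at most once among the heavy slots of $X$, and (4) applies.

Now consider the live rows $u$ whose slot $(u,0)$ is in $X$. They all have the same k-root, and in particular the same number $\nu$ of nodes at level $k$. The length of $z(u)$ is $\nu$ plus the sum of the ranks of its first $\nu$ letters. Hence none of these strings is a proper prefix of another, and the distinct ones satisfy $\sum_z s^{-|z|}\le1$.

The common k-root and $z(u)$ together determine the labels and ranks of all nodes of $u$ of level at most $k+1$. They therefore determine $\tau(u_j)$ for every child $u_j$. If two of these rows have the same string $z$ and the same profile, with heavy position $h$, they have the same key $K_h$ and are equal. Thus each pair consisting of a profile and a string occurs at most once. Multiplying (4) by $\sum_zs^{-|z|}\le1$ completes the proof. □

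Define
$$\mu(t)=\min\{|t|\log s,\ \log M\},\qquad\Lambda=\sum_{\text{light slots }(u,j)}\mu(u_j).$$
The next proof separates small and large subtrees, as is usual in bounds for tree compression (see, e.g., [15]).

**Lemma 4.5:** $\Lambda\le5n\log s$.

*Proof:* Put $\beta=\log M/(2\log s)$. Call a tree *small* if it has at most $\beta$ nodes, and *large* otherwise. By (3), there are at most $s^\beta=\sqrt M$ small trees. A small row contributes at most $\beta\log s=\log\sqrt M$. Since the rows are distinct trees, the small rows contribute at most $\sqrt M\log\sqrt M\le2n$.

Represent each large row by one node of $S$ at which it occurs, and call a node small or large according to its subtree. The small children of large nodes are roots of disjoint subtrees, so they contribute at most $n\log s$.

The large nodes form a forest. Its leaves are roots of disjoint large subtrees, so there are at most $n/\beta$ of them. A node with $j\ge1$ large children has exactly $j-1$ large light children. In any forest, the sum of $j-1$ over the internal nodes is at most the number of leaves. The large light children therefore contribute at most $(n/\beta)\log M=2n\log s$. Adding the three contributions and using $s\ge2$ proves the lemma. □

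**Lemma 4.6:** The total number of moves of slots is $O(n\log(rs))$.

*Proof:* For a slot $e$ of a live row, let $d(e)$ be the degree of its class. Summing over these slots, define
$$\Phi=\sum_e\log^+\frac{12}{w(e)\,d(e)}\ \ge\ 0.$$

We first bound the initial value $\Phi_0$. Each of the slots $(u,0)$ and $(u,h(u))$ contributes at most
$$4+\min\bigl\{\log M,\ \log(rs)+(|z(u)|+\ell(u))\log s\bigr\}\ \le\ 4+\log(rs)+|z(u)|\log s+\sum_{j\text{ light}}\mu(u_j).$$
By (2) and Lemma 4.5, these contributions add up to $O(n\log(rs))$.

For $t\in D$, let $n_t$ be the number of light slots $(u,j)$ with $u_j=t$. The initial degree of $\{t\}$ is at least $n_t$. If $n_t>0$, the inequality $\log x\le x$ shows that these slots contribute at most
$$n_t\log\frac{12M}{n_t}=n_t\,\mu(t)+n_t\log\frac{12M\,2^{-\mu(t)}}{n_t}\le n_t\,\mu(t)+12M\,2^{-\mu(t)}.$$
By (3),
$$\sum_{t\in D}2^{-\mu(t)}\le\sum_{t\in D}\Bigl(s^{-|t|}+\frac1M\Bigr)\le2.$$
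All light slots together thus contribute at most $\Lambda+24M$. Hence $\Phi_0=O(n\log(rs))$.

Next, compare $\Phi$ before and after a merging phase. No $d(e)$ decreases, so no term increases. Suppose that a class of degree $d\ge1$ is absorbed, which causes $d$ moves. The resulting class has degree at least $2d$, because the surviving class had maximum degree in its component. By Lemma 4.4, at least $d/2$ of the moved slots have weight at most $6/d$. For each of them the argument of $\log^+$ was at least 2 and is divided by at least 2, so its term falls by at least 1. The phase therefore lowers $\Phi$ by at least half its number of moves.

During reinsertion, $\Phi$ changes only when slots are removed. Removing the only slot of a class does not increase $\Phi$. Removing one slot from a class of degree $d\ge2$ increases it by at most
$$(d-1)\log\frac d{d-1}<2.$$
Each slot is removed at most once. The number of moves is therefore at most $2(\Phi_0+2M)$. □

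**Theorem 4.7:** Given $S$ and $k$, the algorithm of Fig. 1 computes $A_k(S)$ in deterministic time $O(r^2n\log(rs))$, with a constant independent of $k$. In particular, over any fixed ranked alphabet, the k-reversible tree languages are identified in the limit by a learner that takes time $O(n)$ on a sample with $n$ nodes.

*Proof:* Correctness follows from Lemma 4.3 and Theorems 3.2 and 3.3.

Initialization takes time $O(r^2n)$ by Lemma 4.1. The components of $P$ are found by graph search in time $O(|P|)$, using arrays indexed by class names and clearing only the entries used. At most $|S|+|D|\le2n$ pairs enter $P$ during the whole run.

A row enters $W$ only when one of its slots moves. Deleting, looking up and inserting its keys takes time $O(r^2)$. Lemma 4.6 thus bounds the work on rows by $O(r^2n\log(rs))$.

Finally, reading the recorded absorptions in reverse order gives the final class of every element of $D$ in time $O(n)$. The live rows give the transitions, and the classes of the sample trees give the final states. □

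**Corollary 4.8:** Given $k$ and a set of strings over a fixed alphabet, of total length $n$, an acceptor for the smallest k-reversible string language containing them can be computed in time $O(n)$, with a constant independent of $k$.

*Proof:* A deterministic acceptor with accessible states is k-reversible in the sense of [2] if two distinct states, reached by strings with a common suffix of length $k$, are never both final and never have the same successor under a letter.

Encode the empty string by $t(\lambda)=\sigma(\bot)$, and put $t(xa)=\sigma(t(x),a)$. Then $t(x)\equiv_kt(y)$ if and only if $x=y$ or the two strings have a common suffix of length $k$. An acceptor with initial state $q_0$ corresponds to a tree automaton with transitions of the forms $\delta(\sigma,\bot)=q_0$ and $\delta(\sigma,q,a)=q'$, and the two notions of k-reversibility agree under this correspondence. The automaton $A_k$ of an encoded sample has this form, so Theorems 3.2 and 4.7 apply. □

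## V. k-Reversible Inference and Congruence Closure

We now remove all restrictions on the alphabet and treat every $k$ at once. We also allow a finite negative sample $S^-$, disjoint from $S$ and possibly empty. Using negative data to select the least suitable $k$ was proposed for strings in [2].

Let $D'=\mathrm{Sub}(S\cup S^-)$, and let $N$ be the sum, over the distinct trees of $D'$, of one plus the rank of the root. The input may be given with equal subtrees shared, in size $O(N)$. Explicit trees are brought to this form in linear time by Lemma 4.1, and then $N$ is at most twice their number of nodes.

A *merge list* for a sequence of equivalences on $D$ is a list of fewer than $|D|$ pairs, labeled by integers, such that the $k$th equivalence is generated by the pairs with label at least $k$. The next lemma uses the method of Hopcroft [10] level by level, as in [16].

**Lemma 5.1:** A merge list for $(\equiv_k)_{k\ge0}$ on $D$ can be computed in time $O(N\log N)$.

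*Proof:* Compute $\equiv_0$ and $\equiv_1$ directly with a dictionary. Inside each class of $\equiv_0$, link the classes of $\equiv_1$ by a spanning tree of pairs with label 0. Declare all classes of $\equiv_1$ *new*.

At stage $k\ge1$, first construct, from lists of parents, all nonempty sets
$$E(j,X)=\{u\in D:u_j\in X\},$$
where $j\ge1$ and $X$ is a new class of $\equiv_k$. Then split the current classes by each of these sets in turn. Whenever a class splits in two, give the smaller part a fresh name, and record with label $k$ a pair having one element in each part. The classes whose names were created in this stage are the new classes of the next one. Thus each class present at the start of the stage contains at most one class that is not new at its end.

If $u\equiv_kv$ but $u\not\equiv_{k+1}v$, then $u_j\not\equiv_kv_j$ for some $j$. At least one of these two children lies in a new class. For $k=1$ this is trivial, and for $k\ge2$ it holds because $u_j\equiv_{k-1}v_j$. Hence some $E(j,X)$ separates $u$ from $v$. No such set separates $\equiv_{k+1}$-equivalent trees, so the stage produces $\equiv_{k+1}$.

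All depths are below $|D|$, so the identity is reached after fewer than $|D|$ stages. Undoing the splits in reverse order shows that the recorded pairs form a merge list.

Splitting by a set takes time proportional to its size: its elements are marked and moved, and the smaller part of a split class is no larger than the marked part. Each tree is renamed at most $\log N$ times, so its list of parents is read at most $1+\log N$ times. □

Consider a finite set of constants and of equations $f(c_1,\dots,c_j)=c$, with $j\le4$. An equivalence on the constants *respects* the equations if any two equations with the same symbol and equivalent arguments have equivalent right sides. The *congruence closure* problem asks for the least such equivalence containing some requested pairs.

**Lemma 5.2** (after Downey, Sethi and Tarjan [9]): For $O(N)$ constants, equations and successive requests, the congruence closure can be maintained, and every union of classes reported, in total time $O(N\log N)$.

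*Proof:* Each constant stores the name of its class. To unite two classes, rename the one with fewer constants and argument occurrences in total. Initially, and whenever an argument of an equation is renamed, look up its left side under the current names. If it is present, queue the pair of right sides for union; otherwise insert it. Obsolete entries contain a name no longer in use and are never matched. Each constant or occurrence is renamed $O(\log N)$ times, at constant cost each time. □

**Theorem 5.3:** For arbitrary alphabets and ranks, a merge list for $(\sim_k)_{k\ge0}$ can be computed in time $O(N\log N)$. Any $A_k(S)$ can then be written out in time $O(N)$. The least $k$ with $L(A_k(S))\cap S^-=\emptyset$ can also be found in time $O(N\log N)$.

*Proof:* Take as constants the trees of $D'$, a constant $\kappa_t$ for each $t\in D$, and a constant $e_{\sigma,m}$ for each ranked symbol that occurs. For $u=\sigma(u_1,\dots,u_m)\in D'$ and $0\le i\le m$, take also $p_{u,i}$ and $g_{u,i}$, which stand for the first $i$ children and for the remaining children. They are fresh constants, except that $p_{u,0}=g_{u,m}=e_{\sigma,m}$. For $1\le i\le m$, use the equations
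$$\begin{aligned}
&\mathrm{pre}(p_{u,i-1},u_i)=p_{u,i},&&\mathrm{top}(p_{u,m})=u&&(u\in D'),\\
&\mathrm{suf}(u_i,g_{u,i})=g_{u,i-1},&&\mathrm{hole}(p_{u,i-1},g_{u,i},u,\kappa_{u_i})=u_i&&(u\in D),\\
&\mathrm{fin}(\kappa_t)=t&&&&(t\in S).
\end{aligned}$$
There are $O(N)$ of them. For $k=|D|,\dots,1,0$, request $(\kappa_t,\kappa_{t'})$ for each pair $(t,t')$ with label $k$ in Lemma 5.1. Let $\approx$ be the closure after step $k$. We claim that $\approx$ coincides with $\sim_k$ on $D$, and that a tree of $D'$ is accepted by $A_k(S)$ exactly when it is $\approx$-equivalent to a tree of $S$.

The restriction of $\approx$ to $D$ satisfies (F) by the fin equations, (C) by the pre and top equations, and (R) by the pre, suf and hole equations. Hence it contains $\sim_k$. Induction with the pre and top equations then shows that $t\approx u$ whenever $t\in D'$ and $\delta(t)=[u]$ in $A_k(S)$.

For the converse, define $\mathrm{val}(t)=\delta(t)$ if this is defined. Otherwise, for $t=\sigma(t_1,\dots,t_m)$, let $\mathrm{val}(t)$ be the formal expression $\sigma(\mathrm{val}(t_1),\dots,\mathrm{val}(t_m))$. Interpret

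- a tree $t$ by $\mathrm{val}(t)$,
- $\kappa_t$ by the $\equiv_k$-class of $t$, and
- each of $p_{u,i}$, $g_{u,i}$ and $e_{\sigma,m}$ by its ranked symbol, together with the sequence of values of the children it stands for (empty for $e_{\sigma,m}$).

In every equation, the interpretations of the arguments determine that of the right side. This is immediate for pre, suf and top, and follows from (R) for hole and from (F) for fin. The requested pairs have equal interpretations. Hence $\approx$-equivalent constants have equal interpretations, which proves the claim.

Let each class keep one member of $D$, if it has any. When two classes having such members are united at step $k$, output these members with label $k$. Since $\sim_k$ is the identity for $k\ge|D|$, this is the required merge list. A graph search recovers $\sim_k$ from it, and hence $A_k(S)$, in time $O(N)$.

Finally, let each class record whether it meets $S$ and whether it meets $S^-$. No class meets both at step $|D|$, where the accepted language is $S$. If this first happens at step $k$, the least consistent value is $k+1$. If it never happens, that value is 0. □

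The reduction can be reversed, even when all internal nodes have the same label, as in [5].

**Theorem 5.4:** Congruence closure for one binary symbol, with $O(N)$ constants, equations and requests, reduces in time $O(N)$ to computing $A_0(S)$ for a sample with $O(N)$ nodes and rank at most four.

*Proof:* Use a leaf symbol for each constant, each equation and each request. Put $x_a=\sigma(a)$ and $y_{a,b}=\sigma(x_a,x_a,x_b,x_b)$. For an equation $e$ of the form $f(a,b)=c$, put $\sigma(e,y_{a,b})$ and $\sigma(e,x_c)$ in $S$. For a request $e=(a,b)$, put $\sigma(e,x_a)$ and $\sigma(e,x_b)$ in $S$. Constants that occur nowhere can be ignored. Let $\theta$ be the congruence closure. We show that $a\mathrel\theta b$ if and only if $x_a\sim_0x_b$.

By (F), all sample trees are equivalent. By (R), $y_{a,b}\sim_0x_c$ for each equation, and $x_a\sim_0x_b$ for each request. Together with (C), this shows that the relation $x_a\sim_0x_b$ respects the equations and contains the requests. It therefore contains $\theta$.

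Conversely, partition $D$ as follows. Each leaf is alone, and $S$ is one class. For each class of $\theta$, group the trees $x_c$ with $c$ in that class and the trees $y_{a,b}$ having an equation $f(a,b)=c$ with $c$ in that class. Since $\theta$ respects the equations, this is a partition and it satisfies (C). It clearly satisfies (F).

Rule (R) is trivial at a position holding a leaf. At the second position of a sample tree, it holds by construction. At a position of $y_{a,b}$, it holds because the same child also occurs at another position. The partition is thus 0-closed, so $x_a\sim_0x_b$ implies $a\mathrel\theta b$.

Hence $\theta$ can be read from the transitions $\delta(\sigma,a)$ of $A_0(S)$. □

## VI. Conclusions and Future Work

Over a fixed ranked alphabet, k-reversible tree languages can be inferred in time proportional to the size of the sample, whatever the value of $k$. Over arbitrary alphabets, the whole hierarchy of hypotheses can be computed with one additional logarithmic factor. Theorem 5.4 is not an unconditional lower bound. It shows that any asymptotic improvement of that factor would improve the bound of [9] for congruence closure.

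Two questions remain. Our deterministic bounds use lazily initialized tables, and we do not know whether deterministic linear time is possible with only $O(n)$ reserved memory. We also do not know whether, over a fixed alphabet, the hypotheses for all $k$ can be computed together in linear time.

## Appendix: Proof of Lemma 4.1

Encode a labeled ordered tree by the label of its root, followed by the encodings of its children and a closing bracket. This encoding is injective. Let $Z$ be the concatenation of the encodings of the sample trees, a string of length $2n$. For a node $x$, let $o(x)$ and $c(x)$ be the positions in $Z$ of its label and of its closing bracket.

Let $y_1,\dots,y_p$ be the descendants of $x$ at distance exactly $k$, from left to right. The encoding of the k-root at $x$ is the concatenation of the $p+1$ factors
$$Z[o(x)..o(y_1)],\quad Z[c(y_1)..o(y_2)],\quad\dots,\quad Z[c(y_p)..c(x)].$$
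If $p=0$, the only factor is $Z[o(x)..c(x)]$. These factors are obtained by cutting the encoding of the k-root after each label of level $k$. Thus two nodes have the same k-root if and only if they have the same sequence of factors.

Every node has at most one ancestor at distance $k$, so there are at most $2n$ factors in all. One depth-first traversal, which keeps the current path in an array, finds all their endpoints in time $O(n)$.

Sort the suffixes of $Z$. Then radix sort the factors, first by length and then by the rank of the suffix at which they start. Equal factors are now consecutive, and one longest common prefix query decides whether two neighbors are equal. In time $O(n)$, this assigns integers to the factors so that exactly the equal factors receive equal integers.

Each node is now described by a sequence of integers, to which we add one entry saying whether it is a leaf. These sequences have total length at most $3n$. Inserting them in a dictionary, and numbering each distinct sequence when it first appears, gives the required numbers in time $O(n)$. □
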